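# The distances at which systematic codes satisfy the Griesmer bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Griesmer bound may fail for systematic codes that are not linear. We show that a base-$q$ digit sum of the minimum distance $d$ decides whether it holds for all $q$-ary systematic codes of that distance. The criterion is proved for every $d$ when $q=2$ or $q=3$, and for all sufficiently large $d$ over every other fixed finite field. In the binary case the bound holds exactly for the distances found by Guerrini, Meneghetti and Sala, and it fails for the distances 9 and 10, which they left open. We also determine the minimum length of a binary systematic code of dimension $k$ for every $d\ge 2^{k-1}$, without assuming the Hadamard conjecture. For fixed $q\ge3$ and $\varepsilon>0$ we do the same for all sufficiently large $d\ge q^{k-1}$ such that $d/q^{k-1}$ has fractional part at least $\varepsilon$.

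## I. Introduction

Let $q$ be a prime power. An $(n,M,d)_q$ code is a set of $M$ words of $\mathbb F_q^n$ at pairwise Hamming distance at least $d$.

**Definition 1.** An $(n,q^k,d)_q$ code is *systematic*, of *dimension* $k$, if its projection on some $k$ coordinates is a bijection onto $\mathbb F_q^k$. Such coordinates form an *information set*. We write $N_q(q^k,d)$ for the least length of an $(n,q^k,d)_q$ code, and $S_q(k,d)$ for the least length of a systematic one.

Puncturing shows that a shortest code of either kind has minimum distance exactly $d$. We compare these lengths with two classical bounds.

**Theorem 2 (Plotkin bound [15]).** For all $k,d\ge1$,
$$S_q(k,d)\ge N_q(q^k,d)\ge p_q(k,d):=\left\lceil d\,\frac{1-q^{-k}}{1-q^{-1}}\right\rceil .$$

**Theorem 3 (Griesmer bound [8], [17]).** A linear code of dimension $k$ and distance $d$ has length at least
$$g_q(k,d):=\sum_{i=0}^{k-1}\left\lceil d/q^i\right\rceil .$$

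We say that the Griesmer bound *holds for systematic codes of distance $d$* if $S_q(k,d)\ge g_q(k,d)$ for every $k$. Continuing the work in [2], Guerrini, Meneghetti and Sala [9] proved this for $d\le2q$ and for $d=aq^l$ with $1\le a<q$. Their main theorem covers $q=2$ with $d=2^a-2^b$ or $d=2^a-2^b-1$, where $a>b\ge1$. They also gave binary counterexamples for $d=2^a+1$ and $d=2^a+2$ with $a>3$, assuming a Hadamard matrix of order $2^a+4$, and they asked about $d=9,10$. Alderson [1] extended the range $d\le 2q$ to $d\le q^2$, for all codes of size $q^k$.

On the constructive side, Levenshtein [13] attained the binary Plotkin bound under the Hadamard conjecture. Young [20] recently proved that, for every multiple $n$ of four, there are $n-O(n^{3/4})$ orthogonal sign vectors of length $n$. Both results are binary, and neither asserts that the resulting codes are systematic.

Our results are expressed through the following quantity.

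**Definition 4.** Let $\sigma_k(d)$ be the sum of the base-$q$ digits of the least nonnegative residue of $-d$ modulo $q^{k-1}$. Let $r$ be the least positive integer with $d\le q^r$. We put
$$\sigma(d)=\sigma_r(d),\qquad \Delta_q(d)=\max\left\{0,\left\lfloor\frac{\sigma(d)-1}{q-1}\right\rfloor\right\}.$$

In Section II we show that no code falls short of the Griesmer bound by more than $\Delta_q(d)$. In particular, the bound holds when $\sigma(d)\le q-1$. Most of the paper concerns the converse.

In Section III we determine $S_2(k,d)$ for all $d\ge2^{k-1}$, and we construct a ternary counterexample whenever $\sigma(d)\ge3$. In Section IV we prove, for fixed $q\ge3$ and $\varepsilon>0$, that $S_q(k,d)=p_q(k,d)$ if $d\ge q^{k-1}$ is large and $d/q^{k-1}$ has fractional part at least $\varepsilon$.

Section V contains the main result, Theorem 21. It states that the Griesmer bound holds for systematic codes of distance $d$ **if and only if** $\sigma(d)\le q-1$. This is proved for all even $d$ when $q=2$ (an odd $d$ behaves like $d+1$), for all $d$ when $q=3$, and for all sufficiently large $d$ when $q\ge4$.

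Throughout, $\theta_k=(q^k-1)/(q-1)$ is the length of the simplex code of dimension $k$.

## II. A sufficient condition for the Griesmer bound

The argument of this section combines shortening with the Plotkin bound, as in [9] and [1]. We only add an exact comparison of the two bounds.

**Lemma 5.** Write $d=\delta q^{k-1}+f$ with $0\le f<q^{k-1}$. Then
$$p_q(k,d)=\delta\theta_k+f+\left\lceil\frac f{q-1}\right\rceil,\qquad g_q(k,d)-p_q(k,d)=\max\left\{0,\left\lfloor\frac{\sigma_k(d)-1}{q-1}\right\rfloor\right\}.$$

*Proof.* The number $p_q(k,d)$ is the least integer $n$ with $qd-(q-1)n\le d/q^{k-1}$. The left side is an integer, so $p_q(k,d)=\lceil(qd-\delta)/(q-1)\rceil$. This is the first formula.

Now write $d=hq^{k-1}-\sum_{i=0}^{k-2}a_iq^i$ with $0\le a_i<q$, so that $\sum a_i=\sigma_k(d)$. Then $\lceil d/q^j\rceil=hq^{k-1-j}-\sum_{i\ge j}a_iq^{i-j}$ for $j<k$. Summing over $j$ gives
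$$(q-1)g_q(k,d)=qd-h+\sigma_k(d).\tag{1}$$
We have $\delta=h$ if $\sigma_k(d)=0$, and $\delta=h-1$ otherwise. The second formula follows. ∎

**Theorem 6.** For all $k$ and $d$,
$$N_q(q^k,d)\ge g_q(k,d)-\Delta_q(d).$$
In particular, if $\sigma(d)\le q-1$, then every $(n,q^k,d)_q$ code satisfies the Griesmer bound.

*Proof.* For $k\le r$ we have $\sigma_k(d)\le\sigma(d)$, and Lemma 5 applies.

For $k>r$ we have $g_q(k,d)=g_q(k-1,d)+1$. Also $N_q(q^k,d)\ge N_q(q^{k-1},d)+1$, because some $q^{k-1}$ codewords share their first symbol. The claim follows by induction. ∎

The condition $\sigma(d)\le q-1$ is met by all $d\le q^2$, by $d=aq^l$ with $a<q$, and by the binary distances $2^a-2^b$.

## III. Systematic codes from difference matrices

For words $c,c'$ of length $n$ we put
$$\langle c,c'\rangle=q\cdot\#\{i:c_i=c_i'\}-n=(q-1)n-q\,\mathrm d(c,c').$$
This quantity is additive under juxtaposition. Single symbols are treated as words of length one. A word is *balanced* if every symbol occurs in it equally often.

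**Definition 7.** An *$(n,k;\delta)$-code* is a systematic code of length $n$ and dimension $k$ in which distinct codewords satisfy $\langle c,c'\rangle\le-\delta$. Equivalently, its distance is at least $((q-1)n+\delta)/q$.

The simplex code is a $(\theta_k,k;1)$-code. Juxtaposing two codes of the same dimension adds the values of $n$ and of $\delta$.

**Lemma 8.** Let $d=\delta q^{k-1}+f$ with $\delta\ge1$ and $0\le f<q^{k-1}$, and let $s=\lceil f/(q-1)\rceil$. If there is a $(\delta\theta_k+qs,k;\delta)$-code, or a $(\theta_k+qs,k;1)$-code, then
$$S_q(k,d)=N_q(q^k,d)=p_q(k,d).$$

*Proof.* A code of the second kind gives one of the first kind after appending $\delta-1$ simplex codes. A code of the first kind has distance at least $d+j$, where $j=(q-1)s-f$. Deleting $j$ coordinates outside an information set leaves distance at least $d$ and length $\delta\theta_k+f+s=p_q(k,d)$. ∎

A *difference matrix* over $\mathbb F_q$ is a matrix in which the difference of any two distinct rows is balanced. The matrix $(x\cdot z)_{x,z\in\mathbb F_q^j}$ is an example, and for $q=2$ so is a Hadamard matrix written with the symbols $0,1$. The Kronecker sum of two difference matrices is a difference matrix.

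The next lemma is a form of Construction X [16], and of the construction of orthogonal arrays by Bose and Bush [3].

**Lemma 9.** Suppose there are an $(n,k;\delta)$-code with $\delta\ge1$ and a difference matrix with $q^k$ rows and $N\ge(q-1)n+\delta$ columns. Then there is an $(n+N,k+1;\delta)$-code. An information set of the old code, together with any new coordinate, is an information set of the new code.

*Proof.* Let $c_x$ be the codewords and $D_x$ the rows. Take the words $(c_x\mid D_x+s\mathbf 1)$ with $s\in\mathbb F_q$.

For two words with different $x$, the second part contributes $0$ to the product, so the total is at most $-\delta$. For equal $x$ and different $s$, the product is $(q-1)n-N\le-\delta$. Finally, the old information set determines $x$, and any new coordinate then determines $s$. ∎

### A. The case $q=2$

We use the known fact that there is a Hadamard matrix of order $4(2^a+2^b)$ for all $a,b\ge0$ (see Turyn [18]). Indeed, let $(A,B)$ and $(C,D)$ be Golay complementary pairs of lengths $2^a$ and $2^b$. The aperiodic autocorrelations of
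$$(A\mid C),\quad (A\mid -C),\quad (B\mid D),\quad (B\mid -D)$$
sum to zero at every nonzero shift. Their circulants therefore give a Hadamard matrix in the Goethals–Seidel array [5].

**Theorem 10.** Let $d\ge2^{k-1}$ be even. Then
$$S_2(k,d)=N_2(2^k,d)=p_2(k,d)=2d-\left\lfloor d/2^{k-1}\right\rfloor ,$$
and $S_2(k,d-1)=N_2(2^k,d-1)=p_2(k,d)-1$.

*Proof.* For the first assertion, Lemma 8 shows that it suffices to construct a $(2^k-1+2f,k;1)$-code for every even $f$ with $0\le f<2^{k-1}$. We use induction on $k$. For $f=0$, which is the only case when $k\le2$, take the simplex code.

Otherwise let $2^i\le f<2^{i+1}$, so that $1\le i\le k-2$. The number $f'=f-2^i$ is even, and $f'<2^i\le2^{k-2}$. By induction there is an $(n,k-1;1)$-code with $n=2^{k-1}-1+2f'$. The number
$$N=2^{k-1}+2^{i+1}=4(2^{k-3}+2^{i-1})$$
is the order of a Hadamard matrix, and $N\ge n+1$. Apply Lemma 9 with $2^{k-1}$ rows of this matrix. The new length is $n+N=2^k-1+2f$.

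Puncturing outside an information set, and conversely appending a parity bit, show that for every even $d$ and every $k$,
$$S_2(k,d-1)=S_2(k,d)-1,\qquad N_2(2^k,d-1)=N_2(2^k,d)-1.\tag{2}$$
This gives the second assertion. ∎

**Remark 11.** Let $c_1,\dots,c_8$ be the words of the $[7,3,4]$ simplex code, and let $D_1,\dots,D_8$ be rows of a Hadamard matrix of order 12. The words $(c_i\mid D_i)$ and $(c_i\mid D_i+\mathbf 1)$ form a systematic $(19,16,10)_2$ code. Thus
$$S_2(4,10)=19<20=g_2(4,10),\qquad S_2(4,9)=18<19=g_2(4,9),$$
which answers the question in [9].

### B. The case $q=3$

Here we use the known existence of difference matrices over $\mathbb F_3$ with 9 rows and with 9, 12 or 15 columns (see [10, Ch. 6] and [12]).

**Proposition 12.** Let $q=3$ and $\sigma(d)\ge3$. Then $S_3(k,d)<g_3(k,d)$ for some $k$.

*Proof.* Let $k$ be least with $\sigma_k(d)\ge3$. Then $3\le k\le r$ and $\sigma_k(d)\in\{3,4\}$. Write
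$$d=h3^{k-1}-\sum_{i=0}^{k-2}a_i3^i,\qquad 0\le a_i\le2 .$$
We have $h\ge2$ and $\sum_{i\le k-3}a_i\le2$. Appending a simplex code raises $h$ by one, and raises both the length and $g_3$ by $\theta_k$. So we may assume $h=2$. By (1), $2g_3(k,d)=3d-2+\sigma_k(d)$.

Suppose first that $\sigma_k(d)=3$. For $1\le j\le k-2$ put
$$b_j=\sum_{i<j}a_i\le2,\qquad N_j=(3+b_j)3^j .$$
Kronecker sums give a difference matrix with $3^{j+1}$ rows and $N_j$ columns. Start from the $(4,2;1)$ simplex code and apply Lemma 9 with these matrices in turn.

The successive lengths are $n_1=4$ and $n_{j+1}=n_j+N_j$. The required inequality $2n_j+1\le N_j$ holds for $j=1$, and it propagates because $2n_{j+1}+1\le3N_j\le N_{j+1}$. We obtain an $(n,k;1)$-code with
$$\frac{2n+1}3=3+2\sum_{j=1}^{k-2}(3+b_j)3^{j-1}=3^{k-1}+\sum_{i=0}^{k-2}a_i(3^{k-2}-3^i)=d .$$
Its length is $(3d-1)/2=g_3(k,d)-1$.

Suppose now that $\sigma_k(d)=4$. Let $i$ be least with $a_i>0$, so that $i\le k-3$. Carry out the preceding construction for $d+3^i$. There $b_j=0$ for $j\le i$, and we use the matrices $(x\cdot z)$ in those steps. The first $\theta_{i+2}$ coordinates then carry a simplex code of dimension $i+2$.

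The first $\theta_{i+1}$ of these carry a simplex code of dimension $i+1$, and the other $3^{i+1}$ contain an information set of the larger simplex code. Deleting the first $\theta_{i+1}$ coordinates therefore leaves a systematic code and lowers distances by at most $3^i$. The new length is $3d/2=g_3(k,d)-1$. ∎

### C. The case of fixed dimension and $q\ge3$

The following proof uses the method of signed designs, due to Graver and Jurkat [6] and Wilson [19].

**Lemma 13.** Fix $q\ge3$ and $B\ge2$. For every sufficiently large $\lambda$ there is a difference matrix over $\mathbb F_q$ with $B$ rows and $q\lambda$ columns.

*Proof.* Give each column $x\in\mathbb F_q^B$ an integer multiplicity $w(x)$, possibly negative. For $i<j$ put $w_{ij}=\sum_xw(x)[x_i-x_j]$, an element of the free abelian group on the symbols $[a]$, $a\in\mathbb F_q$.

Let $\mathbf e_i$ denote the unit vectors. Adding $1,-1,-1,1$ to the multiplicities of $0$, $a\mathbf e_i$, $-b\mathbf e_j$, $a\mathbf e_i-b\mathbf e_j$ changes $w_{ij}$ by
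$$[0]-[a]-[b]+[a+b]$$
and affects no other pair. Modulo these elements, the map $a\mapsto[a]-[0]$ is additive. The elements of $\mathbb F_q$ sum to zero because $q\ge3$, so $\sum_a[a]\equiv q[0]$.

Starting from $q$ zero columns, we can therefore reach a function $w$ with $w_{ij}=\sum_a[a]$ for all $i<j$. Write $\lambda=\lambda_0+lq^{B-1}$ with $0\le\lambda_0<q^{B-1}$. For large $\lambda$ the multiplicities $\lambda_0w(x)+l$ are nonnegative, and they define the required matrix. ∎

**Proposition 14.** Fix $q\ge3$ and $k$. Then $S_q(k,d)=p_q(k,d)$ for all sufficiently large $d$.

*Proof.* The case $k=1$ is trivial. For $k\ge2$ use the notation of Lemma 8. Apply Lemma 9 to the juxtaposition of $\delta$ simplex codes of dimension $k-1$, with $N=\delta q^{k-1}+qs$. The matrix exists by Lemma 13, since $q\mid N$ and $N\ge d$. The result is a $(\delta\theta_k+qs,k;\delta)$-code. ∎

## IV. Optimal systematic codes of large dimension

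In this section $q\ge3$ is fixed. We construct $(n,k;1)$-codes whose length is prescribed exactly and may exceed $\theta_k$ by an arbitrarily small fixed proportion.

A message will be a triple $(x,u,v)$, and a codeword will have three parts. The first part is a simplex encoding of $x$, and the other two contribute exactly zero to the product when the values of $x$ differ. The second part adjusts the length. The third part makes the product negative when the values of $x$ agree.

### A. Primes in a progression

Put
$$(q',e)=\begin{cases}(q,\,1)&\text{if $q$ is odd},\\ (q/2,\,q+1)&\text{if $q$ is even}.\end{cases}$$
The integer $(e+1)/2$ is coprime to $q$. This fails for $q=2$.

Call a prime *admissible* if it is congruent to $e$ modulo $2q$. We need two known facts.

**(P1)** For large $y$, the interval $[y,y+y/\log^2y]$ contains an admissible prime.

**(P2)** For fixed $\nu\ge3$, every large $N\equiv\nu e\pmod{2q}$ is a sum of $\nu$ admissible primes, each equal to $(1+o(1))N/\nu$.

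Fact (P1) follows from the prime number theorem for progressions with its classical error term [4].

For $\nu=3$, (P2) is a form of Vinogradov's theorem. It follows from [7, Corollary 1.7], which gives the Hardy–Littlewood asymptotic on convex regions for systems of linear forms of complexity at most two. One applies it to $2qn_1+e$, $2qn_2+e$ and $N-2e-2q(n_1+n_2)$, whose local factors are all positive. For larger $\nu$, first choose $\nu-3$ of the primes by (P1).

Let $\mathcal J_t$ be the set of the $\theta_t$ nonzero vectors of $\mathbb F_q^t$ whose last nonzero coordinate equals 1. The position of that coordinate is the *level* of the vector. There are $q^{i-1}$ vectors of level $i$.

**Lemma 15.** Let $y\to\infty$ and $1\le t=O(\log y)$. There are admissible primes $\ell(j)$, $j\in\mathcal J_t$, uniformly equal to $(1+o(1))y$, such that
$$\sum_j\ell(j)=y\theta_t+o(y),\qquad \sum_j\ell(j)\,\langle j\cdot v,\,j\cdot v'\rangle\le-y+o(y)$$
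for all distinct $v,v'\in\mathbb F_q^t$.

*Proof.* Put $y_t=y$. For $i=t,\dots,1$, let $\ell_i$ be the least admissible prime with $\ell_i\ge y_i$. If $i\ge2$, define $y_{i-1}$ by
$$y_{i-1}\theta_{i-1}=y_i\theta_i-\ell_iq^{i-1}.$$
Then $0\le y_i-y_{i-1}\le q(\ell_i-y_i)$. With $\gamma=y/\log^2y$, induction and (P1) give $y-qt\gamma\le y_i\le y$ and $\ell_i-y_i\le\gamma$. Hence $\ell_1\le\dots\le\ell_t$, all these primes are $(1+o(1))y$, and
$$\sum_i\ell_iq^{i-1}=y\theta_t+\ell_1-y_1 .$$
Set $\ell(j)=\ell_i$ for $j$ of level $i$. This proves the first formula.

Let $T_i$ be the sum of $\langle j\cdot v,j\cdot v'\rangle$ over the vectors of level at least $i$. Then $T_1=-1$. For $i\ge2$ the vectors of level below $i$ define a simplex code, so they contribute $-1$ or $q^{i-1}-1$. Thus $T_i\le0$. The weighted sum equals
$$\ell_1T_1+\sum_{i\ge2}(\ell_i-\ell_{i-1})T_i\le-\ell_1 .\qquad∎$$

### B. Words from conference matrices

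We substitute words into the generalized Paley conference matrix (cf. [14]), with a separate word on the diagonal. Substitutions of this kind are standard for Hadamard matrices, and Young [20] uses them in the binary case to prescribe the length.

Fix a bijection between $\mathbb F_q$ and $\mathbb Z_q$, and write $h\oplus g$ for the word obtained by adding $g$ modulo $q$ to each symbol of $h$. For an admissible prime $\ell$, let $\operatorname{ind}:\mathbb F_\ell^*\to\mathbb Z_q$ be a discrete logarithm reduced modulo $q$. Then
$$\operatorname{ind}(-1)\equiv(\ell-1)/2\equiv q'\pmod q .$$

For $x\in\mathbb F_\ell$, a word $h$ of length $m$ and a symbol $c$, define the word $\Gamma_\ell(x;h,c)$ of length $(\ell+1)m$ as follows. It has one segment of length $m$ for each $y\in\mathbb F_\ell\cup\{\infty\}$, namely

- $h$, if $y=\infty$;
- $(c,\dots,c)$, if $y=x$;
- $h\oplus\operatorname{ind}(y-x)$, otherwise.

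For $q'\mid m$, let $\Omega_m$ be the set of rearrangements of the word $(0,1,\dots,m-1)$ reduced modulo $q$. The number $n(a)$ of occurrences of $a\in\mathbb Z_q$ in such a word satisfies
$$|n(a)-m/q|\le\tfrac12,\qquad n(a)+n(a+q')=2m/q.\tag{3}$$

**Lemma 16.** For words $h,h'$ of length $m$,
$$\langle\Gamma_\ell(x;h,c),\Gamma_\ell(x;h',c')\rangle=\ell\langle h,h'\rangle+m\langle c,c'\rangle .$$
If $x\ne x'$, then $\langle\Gamma_\ell(x;h,c),\Gamma_\ell(x';h',c')\rangle=0$ in each of the following cases:

1. $h$ and $h'$ are balanced;
2. $q'\mid m$, both $h$ and $h'$ lie in $\Omega_m$, and $c=c'$.

*Proof.* The first formula follows from the definition.

Let $x\ne x'$. As $y$ runs over the indices other than $x,x'$, the ratio $(y-x)/(y-x')$ runs over $\mathbb F_\ell^*$, with value 1 at $\infty$. So every relative shift of $h$ and $h'$ occurs equally often, and these segments contribute zero in total.

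Put $g=\operatorname{ind}(x-x')$, and let $n_h,n_{h'}$ count the occurrences of symbols in $h,h'$. The segments $x$ and $x'$ contain
$$n_{h'}(c-g)+n_h(c'-g-q')$$
agreements, with arguments in $\mathbb Z_q$. This number is $2m/q$ in case 1, and also in case 2 by (3). So these two segments together contribute zero. ∎

### C. Cancelling a matrix of products

The first lemma below bounds the products between words of the sets $\Omega_m$. The second cancels such products, on average, by a random coordinate.

**Lemma 17.** Let $\Omega$ be a product of at most $q+5$ sets $\Omega_m$, each with $m\ge\mu\ge2$, and regard its elements as juxtaposed words. The largest eigenvalue of the matrix $K(\omega,\omega')=1+\langle\omega,\omega'\rangle$ is at most $(1+O_q(\mu^{-1/2}))|\Omega|$.

*Proof.* Put $\phi(a)=\sqrt q\,(\mathbf e_a-\mathbf 1/q)\in\mathbb R^q$. Then $K$ is the Gram matrix of the vectors $(1,\phi(\omega_1),\phi(\omega_2),\dots)$. Its largest eigenvalue is therefore $|\Omega|$ times the maximum of
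$$\mathbb E\Big(f_0+\sum_if_i(\omega_i)\Big)^2 .$$
Here $\omega$ is uniform in $\Omega$, $f_0$ is real, each $f_i:\mathbb Z_q\to\mathbb R$ has sum zero, and $f_0^2+\frac1q\sum_{i,a}f_i(a)^2\le1$.

Consider one factor $\Omega_m$. With $i$ restricted to its coordinates, put $Z=\sum_if_i(\omega_i)$ and $F^2=\frac1q\sum_{i,a}f_i(a)^2$. By (3) and the Cauchy–Schwarz inequality,
$$|\mathbb EZ|\le\frac1{2m}\sum_{i,a}|f_i(a)|\le\frac{qF}{2\sqrt m}.$$

For a uniform permutation $\pi$ of $m$ points, the variance of $\sum_iA_{i\pi(i)}$ is $(m-1)^{-1}\sum_{i,j}\tilde A_{ij}^2$, where $\tilde A$ is $A$ with its rows and columns centred [11]. Centring does not increase the sum of squares, so
$$\operatorname{Var}Z\le\frac1{m-1}\sum_{i,a}n(a)f_i(a)^2\le\frac{m+q/2}{m-1}F^2 .$$
The factors are independent. Adding their means and their variances gives the claim. ∎

**Lemma 18.** Let $\kappa,\eta>0$, and let $P$ be a real symmetric matrix indexed by a finite set $\Omega$, with largest eigenvalue at most $\kappa|\Omega|$. For every sufficiently large finite set $U$ there are a map $\tau:U\to\Omega$ and a random map $\chi:U\to\mathbb F_q$ such that, for all $u\ne u'$,
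$$\frac{\kappa|U|}{q-1}\,\mathbb E\langle\chi(u),\chi(u')\rangle\le-P(\tau(u),\tau(u'))+\frac\eta2 .$$

*Proof.* The matrix
$$\Sigma=\frac{q-1}{2q}\Big(I-\frac{P}{\kappa|\Omega|}\Big)$$
is positive semidefinite. Multiplying a vector of independent uniform signs by $\Sigma^{1/2}$ gives a bounded random vector $T$ with $\mathbb E\,TT^{\mathsf T}=\Sigma$.

Put $L=|U|/|\Omega|$, and choose $\tau$ with fibres of sizes $L_\omega=L+O(1)$. Given $T$, choose by rounding an integer vector $n_\omega=(L_\omega/q)\mathbf 1+\xi_\omega\in\mathbb Z^q$ with sum $L_\omega$, where
$$\xi_\omega=\sqrt L\,T_\omega\,(1,-1,0,\dots,0)+O(1).$$
Its entries are nonnegative for large $L$. Independently on each fibre, let $\chi$ be uniform among the maps with symbol counts $n_\omega$.

Condition on $T$. If $u,u'$ lie in different fibres $\omega,\omega'$, the expectation of $\langle\chi(u),\chi(u')\rangle$ is
$$q\,\frac{n_\omega\cdot n_{\omega'}}{L_\omega L_{\omega'}}-1=\frac{2qT_\omega T_{\omega'}+o(1)}L .$$
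If they are distinct points of one fibre $\omega$, it is
$$q\,\frac{n_\omega\cdot n_\omega-L_\omega}{L_\omega(L_\omega-1)}-1=\frac{2qT_\omega^2-(q-1)+o(1)}L .$$
Averaging over $T$ gives, in both cases,
$$L\,\mathbb E\langle\chi(u),\chi(u')\rangle=-\frac{q-1}{\kappa|\Omega|}P(\tau(u),\tau(u'))+o(1).\qquad∎$$

### D. The construction

**Proposition 19.** Fix $q\ge3$ and $\varepsilon>0$. If $k$ is sufficiently large, then an $(n,k;1)$-code exists for every $n\equiv1\pmod q$ such that
$$1+\varepsilon\le\rho:=\frac{(q-1)n}{q^k}\le3 .$$

*Proof.* **Constants.** Choose $0<\eta<1$ such that, with $w=1+\eta$ and $\kappa=w^2$, we have $\kappa+\eta\le1+\varepsilon$. For $\nu\in\{3,\dots,q+2\}$ and $\mu\equiv1\pmod q$, consider
$$\Omega=\Omega_{q'\mu}^{\,\nu}\times\Omega_{q'(\mu+1)}^{\,3},$$
a set of words of length $m=q'(\nu\mu+3(\mu+1))$.

By Lemma 17 we can fix $\mu$ so that, for each $\nu$, the matrix $P=wK$ has largest eigenvalue at most $\kappa|\Omega|$. Next fix $Q=q^a$ so large that, for each $\nu$, Lemma 18 supplies $\tau$ and $\chi$ on $U=\mathbb F_q^a$, and
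$$Q\ge2\kappa,\qquad \eta Q\ge2+w(q-1)m.\tag{4}$$
From now on $k\to\infty$, and all estimates are uniform in $n$ and in the messages.

**Lengths.** There are two consecutive values of $b$ for which $t=k-a-b$ satisfies $0\le t-b\le3$. Take the one with $b\equiv n\pmod2$. Put $B=q^b$ and $R=q^t$, so that $B\le R\le q^3B$.

The number $n-\theta_b$ is divisible by $q$, and it is even when $q$ is odd. Hence $2q'\mid n-\theta_b$. Since $(e+1)/2$ and $\mu$ are coprime to $q$, we can choose $\nu$ so that
$$(e+1)m\equiv n-\theta_b\pmod{2qq'}.\tag{5}$$

Define $y$ by $n=\theta_b+wBm+Q^2(y+1)\theta_t$. Then $y=(\rho+o(1))B/Q$. Take the primes $\ell(j)$ of Lemma 15. Since $\rho\ge1+\eta$ and $1/Q\le\eta/2$, they satisfy $\ell(j)(Q-1)\ge B$. Put
$$N=n-\theta_b-Q^2\sum_{j\in\mathcal J_t}(\ell(j)+1)=wBm+o(B).$$
Each $\ell(j)+1$ is even, so (5) gives $N\equiv(e+1)m\pmod{2qq'}$. As $\mu$ and $\mu+1$ are coprime, there are integers $X,Y$ with
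$$N=(e+1)m+2qq'(\mu X+(\mu+1)Y),\qquad X/\nu-Y/3=O(1).$$

By (P2), write $\nu e+2qX$ as a sum of $\nu$ almost equal admissible primes, and $3e+2qY$ as a sum of three. Call these primes $L_1,\dots,L_{\nu+3}$, and let $m_1,\dots,m_{\nu+3}$ be the lengths of the corresponding factors of $\Omega$. Then
$$\sum_i(L_i+1)m_i=N.$$
All the $L_i$ are asymptotically equal, so $L_i=(w+o(1))B\ge B$.

**Diagonal symbols.** Put $\alpha=\kappa B/(Q(R-1))$, which is at most 1 by (4). Independently for each $j\in\mathcal J_t$, choose a map $c_j:\mathbb F_q^a\times\mathbb F_q^t\to\mathbb F_q$ as follows. With probability $\alpha$, put $c_j(u,v)=\chi(u)$ for a fresh copy of $\chi$. Otherwise take $c_j$ uniform among all maps.

In the second case, the symbols at two distinct arguments have expected product zero. Fix $(u,v)\ne(u',v')$. By Hoeffding's inequality, $\sum_j\langle c_j(u,v),c_j(u',v')\rangle$ differs from its mean by more than $R^{2/3}$ with probability at most $2\exp(-2R^{1/3}/q^2)$. There are fewer than $Q^2R^2$ such pairs. So we can fix the maps $c_j$ such that, for all of them,
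$$Q^2\sum_j\langle c_j(u,v),c_j(u',v')\rangle=\frac{\kappa BQ}{q-1}\,\mathbb E\langle\chi(u),\chi(u')\rangle+o(B).\tag{6}$$

**The code.** The codeword of $(x,u,v)\in\mathbb F_q^b\times\mathbb F_q^a\times\mathbb F_q^t$ consists of three parts.

1. The first is the simplex encoding of $x$.
2. For each $i\le\nu+3$, fix an injection $x\mapsto x^{(i)}$ into $\mathbb F_{L_i}$, and let $\tau_i(u)$ be the $i$th factor of $\tau(u)$. The second part consists of the words $\Gamma_{L_i}(x^{(i)};\tau_i(u),0)$.
3. For each $j\in\mathcal J_t$, fix an injection $x\mapsto(x_1,x_2)$ into $\mathbb F_{\ell(j)}\times(\mathbb F_q^a\setminus\{0\})$. The third part consists of the following words, for all $j\in\mathcal J_t$ and $z\in\mathbb F_q^a$, where the displayed sums are taken in $\mathbb F_q$:
$$\Gamma_{\ell(j)}\Big(x_1;\ (x_2\cdot\zeta+u\cdot z+j\cdot v)_{\zeta\in\mathbb F_q^a},\ \ x_2\cdot z+c_j(u,v)\Big).$$

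The total length is $\theta_b+N+Q^2\sum_j(\ell(j)+1)=n$.

The first part contains the coordinates of $x$. The segments $\infty$ of the third part contain, at $\zeta=0$, all the symbols $u\cdot z+j\cdot v$. Among them are $v_1,\dots,v_t$ and $u_1+v_1,\dots,u_a+v_1$. These $k$ coordinates form an information set.

**Products.** Take distinct messages $(x,u,v)$ and $(x',u',v')$.

Suppose that $x\ne x'$. The first part contributes $-1$. The second contributes 0, by case 2 of Lemma 16. In the third part fix $j$.

- If $x_1\ne x_1'$, case 1 of Lemma 16 gives 0, because $x_2$ and $x_2'$ are nonzero.
- If $x_1=x_1'$, then $x_2\ne x_2'$. In the first formula of Lemma 16, the first term vanishes for each $z$, and the second vanishes after summing over $z$.

So the product is exactly $-1$.

Suppose that $x=x'$. By Lemma 16 and (6), the product equals
$$B+wB\langle\tau(u),\tau(u')\rangle+\frac{\kappa BQ}{q-1}\mathbb E\langle\chi(u),\chi(u')\rangle+\mathbf 1_{u=u'}\,Q^2\sum_j\ell(j)\langle j\cdot v,j\cdot v'\rangle+o(B).$$
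If $u\ne u'$, Lemma 18 with $P=wK$ bounds this by
$$B(1-w+\eta/2)+o(B)=-\eta B/2+o(B).$$
If $u=u'$, then $v\ne v'$. Lemma 15, the inequality $\rho\ge\kappa+\eta$ and (4) bound the product by
$$B\big(1+w(q-1)m+\kappa Q-\rho Q\big)+o(B)\le-B+o(B).$$
In both cases it is at most $-1$ for large $k$. ∎

**Theorem 20.** For every prime power $q\ge3$ and every $\varepsilon>0$ there is $d_0$ with the following property. If $d\ge d_0$ and $d=\delta q^{k-1}+f$ with integers $\delta\ge1$ and $\varepsilon q^{k-1}\le f<q^{k-1}$, then
$$S_q(k,d)=N_q(q^k,d)=p_q(k,d).$$

*Proof.* Let $s=\lceil f/(q-1)\rceil$ and $n=\theta_k+qs$. Then $n\equiv1\pmod q$ and
$$q^k-1+qf\le(q-1)n\le q^k+qf+q^2 .$$
For $k\ge k_0(q,\varepsilon)$, Proposition 19 applies with $\varepsilon/2$, and Lemma 8 gives the result. Proposition 14 covers the finitely many remaining values of $k$. ∎

## V. The distances for which the Griesmer bound holds

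We can now combine the lower bound of Section II with the constructions.

**Theorem 21.**

1. Let $q=2$. For every $d\ge1$,
$$\max_k\big(g_2(k,d)-S_2(k,d)\big)=\Delta_2\big(2\lceil d/2\rceil\big).$$
In particular, the Griesmer bound holds for systematic codes of distance $d$ if and only if $d=2^a-2^b$ or $d=2^a-2^b-1$ with $a>b\ge1$.
2. Let $q=3$. For every $d\ge1$, the Griesmer bound holds for systematic codes of distance $d$ if and only if $\sigma(d)\le2$.
3. Let $q\ge4$. There is $d_1(q)$ such that, for $d\ge d_1(q)$, the Griesmer bound holds for systematic codes of distance $d$ if and only if $\sigma(d)\le q-1$.

The same statements hold with $N_q(q^k,d)$ in place of $S_q(k,d)$.

*Proof.* Let $q=2$ and let $d$ be even. Theorem 6 shows that the maximum is at most $\Delta_2(d)$. Since $d\ge2^{r-1}$, Theorem 10 and Lemma 5 give equality at $k=r$.

The residue of $-d$ modulo $2^{r-1}$ is $2^r-d$. So $\Delta_2(d)=0$ exactly when $2^r-d$ is zero or a power of two, that is, when $d=2^a-2^b$ with $a>b\ge1$. Odd distances follow from (2) and from the identity $g_2(k,d-1)=g_2(k,d)-1$ for even $d$.

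Part 2 follows from Theorem 6 and Proposition 12.

In part 3, sufficiency is Theorem 6. Suppose that $\sigma(d)\ge q$, and let $k$ be least with $\sigma_k(d)\ge q$. Then $3\le k\le r$ and $\sigma_k(d)\le2q-2$. The residue of $-d$ modulo $q^{k-1}$ is therefore positive and at most
$$(q-1)(q^{k-2}+q^{k-3})=q^{k-1}-q^{k-3}.$$
Hence $d=\delta q^{k-1}+f$ with $\delta\ge1$ and $q^{k-3}\le f<q^{k-1}$. For large $d$, Theorem 20 with $\varepsilon=q^{-2}$ gives $S_q(k,d)=p_q(k,d)$. By Lemma 5 this is less than $g_q(k,d)$.

The last assertion holds because the lower bounds apply to all codes, while all the constructions are systematic. ∎

## VI. Conclusions

The binary distances in the main theorem of [9] are the only ones for which the Griesmer bound holds for systematic codes. For every other binary distance, Theorem 21 gives the largest amount by which the bound fails. The corresponding condition over $\mathbb F_q$ for $q\ge3$ is $\sigma(d)\le q-1$. It is always sufficient. It is necessary for all $d$ when $q=3$, and for all sufficiently large $d$ when $q\ge4$.

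Two questions remain open. For each $q\ge4$ our proof leaves finitely many distances undecided, and we have not estimated $d_1(q)$. We also do not know whether the hypothesis $f\ge\varepsilon q^{k-1}$ can be removed from Theorem 20.
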